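\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\swap}[1]{\xrightarrow{\;#1\;}}

\begin{document}

\title{\textsf{A short proof that Ryu splitting and Malitsky-Tam splitting
for linear subspaces converge strongly to the projection onto the
intersection}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bauschke, Singh, and Wang proved that the splitting algorithms of Ryu and of
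Malitsky and Tam, run on normal cones of closed linear subspaces of a Hilbert
space, converge strongly to a projection onto the intersection.
Their proof and the later ones take nonexpansiveness from the theory for
general monotone operators, and they find the limit by decomposing the fixed
point set.

We give a short, self-contained proof that needs neither ingredient.
Each projection in either algorithm \emph{swaps} the components of two vectors
along one subspace. A swap preserves the sum of the squared norms, which gives
nonexpansiveness. It also exchanges the components along the intersection,
which gives the limit.
\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H09, 65K05; Secondary 41A50, 47H05, 90C25.

\noindent{\bfseries Keywords:}
best approximation, conserved quantity, Malitsky-Tam splitting,
orthogonal projection, Ryu splitting, strong convergence.
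}

\section{Introduction}

In all that follows,
\begin{equation}
\text{$X$ is a real Hilbert space,}
\end{equation}
and its powers carry the norm given by
$\|(w_1,\ldots,w_m)\|^2=\|w_1\|^2+\cdots+\|w_m\|^2$.
For maximally monotone operators $A_1,\ldots,A_n$ on $X$, consider the inclusion
\begin{equation}
\label{e:prob}
0\in A_1x+\cdots+A_nx.
\end{equation}
The algorithms of Ryu \cite{Ryu} (for $n=3$) and of Malitsky and Tam \cite{MT}
(for $n\geq3$) attack \eqref{e:prob} by an iteration in $X^{n-1}$ that
evaluates each resolvent once per step. If \eqref{e:prob} is solvable, they
yield weak convergence to a solution; see also \cite{AACT}.

Now let $A_i$ be the normal cone operator of a closed linear subspace $U_i$.
The resolvent of $A_i$ and the solution set of \eqref{e:prob} are then
\begin{equation}
P_i:=P_{U_i}\qquad\text{and}\qquad Z:=U_1\cap\cdots\cap U_n.
\end{equation}
For this case, Bauschke, Singh, and Wang \cite[Theorems~4.2 and~4.4]{BSW}
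showed that both algorithms converge strongly and that the solution found is
$P_Zp$. Here $p$ is the first entry of the starting point for Ryu splitting,
and the mean of its entries for Malitsky-Tam splitting.
The result has since been extended to Campoy splitting \cite{BSW2}, to
preconditioned proximal point methods \cite{BMSW}, to graph splitting methods
\cite{ABCL}, and to methods with forward steps \cite{DTT}.
Each of these works finds the limit by analyzing the fixed point set of the
iteration.

\emph{Our goal is to prove the two theorems of Bauschke, Singh, and Wang in
full, from orthogonal decomposition and the Pythagorean theorem.}
The key observation is that one step of either algorithm consists of $n$ swaps,
the $i$th of which exchanges the $U_i$-components of two vectors.
Nonexpansiveness and a conservation law can both be read off from the list of
swaps. The conservation law determines the limit, so the fixed point set is
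never computed. To our knowledge, this description of the two algorithms is new.

Section~\ref{sec:aux} introduces swaps and proves the one classical
convergence fact that we need. Section~\ref{sec:known} states the algorithms
and describes the earlier proofs. The theorems are proved in
Section~\ref{sec:main}, and Section~\ref{sec:end} has closing comments.

Our notation is that of \cite{BC}. In particular, $P_U$ is the orthogonal
projector onto $U$, $\Fix T$ is the set of fixed points of $T$, and a plain
arrow after a sequence denotes convergence in norm.

\section{Auxiliary results}
\label{sec:aux}

\subsection{Projections}

Let $U$ be a closed linear subspace of $X$, and let $a,b\in X$.
The \emph{swap along $U$} is
\begin{equation}
\label{e:swap}
(a,b)\swap{U}(a',b'):=(a+x,\,b-x),
\qquad\text{where }x:=P_U(b-a).
\end{equation}
The name comes from the equivalent formulas
\begin{equation}
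\label{e:swap2}
a'=P_Ub+P_{U^\perp}a,\qquad b'=P_Ua+P_{U^\perp}b.
\end{equation}

\begin{lemma}[\bf swap]
\label{l:swap}
If $Z\subseteq U$ and $(a,b)\swap{U}(a',b')$, then
\begin{equation}
\|a\|^2+\|b\|^2=\|a'\|^2+\|b'\|^2,
\qquad P_Zb=P_Za',
\qquad P_Za=P_Zb'.
\end{equation}
\end{lemma}
\begin{proof}
For the first identity, apply the Pythagorean theorem to \eqref{e:swap2}.
For the other two, apply $P_Z$ to \eqref{e:swap2}, noting that
$P_ZP_U=P_Z$ and $P_ZP_{U^\perp}=0$.
\end{proof}

\subsection{Linear nonexpansive iterations}

The next result goes back to \cite{BBR}. We include its proof so that the
whole argument is on the page, but this proof is not ours. It uses the
decomposition from F.~Riesz's proof of the mean ergodic theorem, in the same
way as \cite{Halperin} and \cite[Theorem~2.3]{BBG}.

\begin{fact}[\bf Baillon-Bruck-Reich]
\label{f:conv}
Let $T$ be a linear operator on a real Hilbert space $H$ with $\|T\|\leq1$.
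Let $0<\lambda<1$ and $T_\lambda:=(1-\lambda)\Id+\lambda T$.
Then $T_\lambda^kw\to P_{\Fix T}w$ for every $w\in H$.
\end{fact}
\begin{proof}
Let $R$ be the closure of $\ran(\Id-T)$. For every $w\in H$,
\begin{equation}
\label{e:descent}
\|T_\lambda w\|^2+\lambda(1-\lambda)\|w-Tw\|^2
=(1-\lambda)\|w\|^2+\lambda\|Tw\|^2\leq\|w\|^2.
\end{equation}
Replacing $w$ by $T_\lambda^kw$ and summing over $k$ gives
$\sum_k\|T_\lambda^k(w-Tw)\|^2<\infty$, since $T$ commutes with $T_\lambda$.
So $T_\lambda^k\to0$ pointwise on $\ran(\Id-T)$, and hence on $R$ because
$\|T_\lambda^k\|\leq1$.
If $w\in R^\perp$, then $\|w\|^2+\|Tw-w\|^2=\|Tw\|^2\leq\|w\|^2$, so $Tw=w$.
Therefore $R^\perp\subseteq\Fix T$ and $T_\lambda^k\to P_{R^\perp}$ pointwise
on $H$. Every $w\in\Fix T$ then satisfies $w=T_\lambda^kw\to P_{R^\perp}w$,
so $\Fix T=R^\perp$.
\end{proof}

\section{Known results on Ryu and on Malitsky-Tam splitting}
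\label{sec:known}

For subspaces, each algorithm is given by two continuous linear operators
$M\colon X^{n-1}\to X^n$ and $T\colon X^{n-1}\to X^{n-1}$.
For $\bz=(z_1,\ldots,z_{n-1})$, we always write
\begin{equation}
M\bz=(x_1,\ldots,x_n)\qquad\text{and}\qquad T\bz=(z_1^+,\ldots,z_{n-1}^+).
\end{equation}
A parameter $0<\lambda<1$ and a starting point $\bz_0\in X^{n-1}$ determine
the \emph{governing sequence} $\bz_k=(z_{k,1},\ldots,z_{k,n-1})$ through
\begin{equation}
\label{e:iter}
(\forall k\in\NN)\quad \bz_{k+1}:=(1-\lambda)\bz_k+\lambda T\bz_k.
\end{equation}
Its image $(M\bz_k)_{k\in\NN}$ is the \emph{shadow sequence}.

\subsection{Ryu splitting}

Here $n=3$, and
\begin{subequations}
\label{e:Ryu}
\begin{gather}
x_1:=P_1z_1,\qquad x_2:=P_2(x_1+z_2),\qquad x_3:=P_3(x_1-z_1+x_2-z_2),
\label{e:RyuM}\\
z_1^+:=z_1+x_3-x_1,\qquad z_2^+:=z_2+x_3-x_2.
\label{e:RyuT}
\end{gather}
\end{subequations}
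(In \cite{BSW}, the three subspaces are called $U,V,W$, and $\bz_k$ is written
as $(x_k,y_k)$.)

\subsection{Malitsky-Tam splitting}

Here $n\geq3$, and
\begin{subequations}
\label{e:MT}
\begin{align}
x_i&:=\begin{cases}
P_1z_1,&i=1;\\
P_i(x_{i-1}+z_i-z_{i-1}),&2\leq i\leq n-1;\\
P_n(x_1+x_{n-1}-z_{n-1}),&i=n,
\end{cases}
\label{e:MTM}\\
z_i^+&:=z_i+x_{i+1}-x_i\qquad(1\leq i\leq n-1).
\label{e:MTT}
\end{align}
\end{subequations}

\subsection{Earlier proofs for subspaces}

The proofs that we know have three stages.
\begin{enumerate}
\item \emph{$T$ is nonexpansive.}
In \cite{BSW,BSW2} this is quoted from \cite{Ryu,MT}, where it is proved by
expanding inner products and combining monotonicity inequalities.
In \cite{BMSW,ABCL} it comes from the theory of preconditioned resolvents, and
in \cite[Lemma~3.7]{DTT} from a semidefiniteness condition on coefficient
matrices.
\item \emph{$\bz_k\to P_{\Fix T}\bz_0$.}
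A version of Fact~\ref{f:conv} is quoted.
\item \emph{$MP_{\Fix T}\bz_0$ is evaluated.}
In \cite[Lemmas~4.1 and~4.3]{BSW}, one solves $T\bz=\bz$, writes the solution
set as an orthogonal sum, checks that the summands are closed, and projects
onto them. The papers \cite{BMSW,ABCL} compute fixed point sets and their
projectors in wider frameworks. The most recent treatment,
\cite[Theorem~3.12 and Corollary~3.15]{DTT}, decomposes $\Fix T$ into a copy
of $Z$ and (in our notation) $\ker M$.
\end{enumerate}
We keep the second stage, which was proved above. The first and third stages
are replaced together by one three-line display for each algorithm.
No result from these papers is used.

\section{Main results}
\label{sec:main}

Theorems~\ref{t:Ryu} and~\ref{t:MT} below are
\cite[Theorems~4.2 and~4.4]{BSW}; our contribution is their proof.

\subsection{Ryu splitting}

Let $M$ and $T$ be given by \eqref{e:Ryu}.

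\begin{lemma}
\label{l:Ryu}
For every $\bz\in X^2$, we have $\|T\bz\|\leq\|\bz\|$ and
\begin{equation}
\label{e:RyuZ}
P_Zz_1=P_Zx_1=P_Zz_1^+.
\end{equation}
\end{lemma}
\begin{proof}
The formulas \eqref{e:Ryu} describe three swaps, in which the vector $x$ of
\eqref{e:swap} is $x_1$, $x_2$, and $x_3$, respectively:
\begin{align*}
(0,\;z_1)&\swap{U_1}(x_1,\;z_1-x_1),\\
(-z_2,\;x_1)&\swap{U_2}(x_2-z_2,\;x_1-x_2),\\
(z_1-x_1,\;x_2-z_2)&\swap{U_3}(z_1^+,\;-z_2^+).
\end{align*}
Add the three norm identities from Lemma~\ref{l:swap}. The terms for $x_1$,
$z_1-x_1$, and $x_2-z_2$ occur on both sides and cancel, leaving
$\|\bz\|^2=\|T\bz\|^2+\|x_1-x_2\|^2$.
The rule $P_Zb=P_Za'$, applied to each swap in turn, gives
$P_Zz_1=P_Zx_1=P_Z(x_2-z_2)=P_Zz_1^+$.
\end{proof}

\begin{theorem}[\bf Ryu splitting]
\label{t:Ryu}
Let $0<\lambda<1$ and $\bz_0\in X^2$, and put $p:=z_{0,1}$.
Then the sequence \eqref{e:iter} satisfies
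\begin{equation}
\bz_k\to\bar{\bz}:=P_{\Fix T}\bz_0
\qquad\text{and}\qquad
M\bz_k\to M\bar{\bz}=(P_Zp,P_Zp,P_Zp).
\end{equation}
In particular, $P_1z_{k,1}\to P_Zz_{0,1}$.
\end{theorem}
\begin{proof}
Lemma~\ref{l:Ryu} and Fact~\ref{f:conv} give $\bz_k\to\bar{\bz}$, so
$M\bz_k\to M\bar{\bz}$ by continuity.
Since $T\bar{\bz}=\bar{\bz}$, \eqref{e:RyuT} shows that the entries of
$M\bar{\bz}$ have a common value $\bar{x}$. The $i$th entry lies in $U_i$, so
$\bar{x}\in Z$.
By \eqref{e:RyuZ} and \eqref{e:iter}, the vector $P_Zz_{k,1}$ does not depend
on $k$. Using \eqref{e:RyuZ} once more, now at $\bar{\bz}$, we obtain
\[
\bar{x}=P_Z\bar{x}=P_Z\bar{z}_1=\lim_{k\to\infty}P_Zz_{k,1}=P_Zp.\qedhere
\]
\end{proof}

\subsection{Malitsky-Tam splitting}

Let $n\geq3$, and let $M$ and $T$ be given by \eqref{e:MT}.

\begin{lemma}
\label{l:MT}
For every $\bz\in X^{n-1}$, we have $\|T\bz\|\leq\|\bz\|$ and
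\begin{equation}
\label{e:MTZ}
0=P_Z(z_1-x_1)=\cdots=P_Z(z_{n-1}-x_{n-1})=P_Z(x_1-x_n).
\end{equation}
\end{lemma}
\begin{proof}
The formulas \eqref{e:MT} describe $n$ swaps, in which the vector $x$ of
\eqref{e:swap} is $x_1,\ldots,x_n$, respectively:
\begin{align*}
(0,\;z_1)&\swap{U_1}(x_1,\;z_1-x_1),\\
(z_{i-1}-x_{i-1},\;z_i)&\swap{U_i}(z_{i-1}^+,\;z_i-x_i)
\qquad(2\leq i\leq n-1),\\
(z_{n-1}-x_{n-1},\;x_1)&\swap{U_n}(z_{n-1}^+,\;x_1-x_n).
\end{align*}
Add the $n$ norm identities from Lemma~\ref{l:swap}. The terms for $x_1$ and
for each $z_i-x_i$ occur on both sides and cancel, leaving
$\|\bz\|^2=\|T\bz\|^2+\|x_1-x_n\|^2$.
The rule $P_Za=P_Zb'$, applied to each swap in turn, gives \eqref{e:MTZ}.
\end{proof}

\begin{theorem}[\bf Malitsky-Tam splitting]
\label{t:MT}
Let $0<\lambda<1$ and $\bz_0\in X^{n-1}$, and put
$p:=(z_{0,1}+\cdots+z_{0,n-1})/(n-1)$.
Then the sequence \eqref{e:iter} satisfies
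\begin{equation}
\bz_k\to\bar{\bz}:=P_{\Fix T}\bz_0
\qquad\text{and}\qquad
M\bz_k\to M\bar{\bz}=(P_Zp,\ldots,P_Zp)\in X^n.
\end{equation}
In particular, $P_1z_{k,1}\to P_Zp$; for $\bz_0=(x_0,\ldots,x_0)$ with
$x_0\in X$, this limit is $P_Zx_0$.
\end{theorem}
\begin{proof}
Lemma~\ref{l:MT} and Fact~\ref{f:conv} give $\bz_k\to\bar{\bz}$, so
$M\bz_k\to M\bar{\bz}$.
Since $T\bar{\bz}=\bar{\bz}$, \eqref{e:MTT} shows that the entries of
$M\bar{\bz}$ have a common value $\bar{x}$, which again lies in $Z$.
Thus \eqref{e:MTZ}, applied at $\bar{\bz}$, yields $\bar{x}=P_Z\bar{z}_i$ for
$1\leq i\leq n-1$.
For every $\bz$, we have $\sum_iz_i^+=\sum_iz_i+x_n-x_1$ by \eqref{e:MTT} and
$P_Z(x_n-x_1)=0$ by \eqref{e:MTZ}. Hence $P_Z\sum_iz_{k,i}$ does not depend on
$k$, and
\[
(n-1)\bar{x}=P_Z\sum_{i=1}^{n-1}\bar{z}_i
=\lim_{k\to\infty}P_Z\sum_{i=1}^{n-1}z_{k,i}=(n-1)P_Zp.\qedhere
\]
\end{proof}

\begin{remark}[\bf precursors]
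The swap is a familiar operator: up to signs, it is Halmos's unitary dilation
\cite{Halmos} of $P_{U^\perp}$.
The known formula $P_VP_U+P_{V^\perp}P_{U^\perp}$ for the Douglas-Rachford
operator \cite[Proposition~3.4(i)]{BBNPW} can be read as the outcome of two
swaps.
Ryu's proof of nonexpansiveness \cite{Ryu} already isolates, up to signs, the
map $\bz\mapsto(z_1-x_1,z_2-x_2)$ that the first two swaps of
Lemma~\ref{l:Ryu} produce.
The norm identity in the proof of Lemma~\ref{l:MT} is the equality case of an
estimate in \cite{MT}.
Identifying a limit through the invariance of $P_Z$ is a standard device for
the method of alternating projections.
\end{remark}

\subsection{Extension to the consistent affine case}

The affine version in \cite[Section~4.3]{BSW} follows by translation, as it
does there. The translation vector can be written down directly.

\begin{corollary}
Let $V_1,\ldots,V_n$ be closed affine subspaces of $X$ such that
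$V:=V_1\cap\cdots\cap V_n\neq\varnothing$. Run either algorithm with $P_{V_i}$
in place of $P_i$, and define $p$ as in the corresponding theorem.
Then the governing sequence converges strongly to the fixed point nearest to
$\bz_0$, and each entry of the shadow sequence converges strongly to
$P_Vp$.\footnote{For Malitsky-Tam splitting, \cite[Section~4.3]{BSW} prints
the factor $1/(n-1)$ outside $P_V$. It belongs inside, as in
\cite[Section~4.4]{BSW2}.}
\end{corollary}
\begin{proof}
Denote the affine operators by $\widetilde{M}$ and $\widetilde{T}$.
Pick $v\in V$ and put $U_i:=V_i-v$, so that $V=v+Z$ and
$P_{V_i}(v+w)=v+P_iw$ for all $w\in X$.
Let $\bv:=(v,0)$ for Ryu splitting and $\bv:=(v,\ldots,v)\in X^{n-1}$ for
Malitsky-Tam splitting. Going through \eqref{e:Ryu} or \eqref{e:MT} in order,
we find
\[
\widetilde{M}(\bv+\bz)=(v,\ldots,v)+M\bz
\qquad\text{and}\qquad
\widetilde{T}(\bv+\bz)=\bv+T\bz.
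\]
So $(\bz_k-\bv)_{k\in\NN}$ is a governing sequence for $U_1,\ldots,U_n$, with
$p-v$ in the role of $p$. By Theorem~\ref{t:Ryu} or~\ref{t:MT},
$\bz_k\to\bv+P_{\Fix T}(\bz_0-\bv)=P_{\Fix\widetilde{T}}\bz_0$, and each entry
of $\widetilde{M}\bz_k$ converges to $v+P_Z(p-v)=P_Vp$.
\end{proof}

\section{Conclusion}
\label{sec:end}

Writing one step of Ryu or Malitsky-Tam splitting as a list of swaps shows
both why the iteration converges and where it ends up. This gives the two
theorems of \cite{BSW} in any Hilbert space, for every starting point and
every $0<\lambda<1$. It bypasses the explicit descriptions of $\Fix T$ in
\cite{BSW}, which remain useful when a matrix for $P_{\Fix T}$ is wanted.
We have not treated the larger families of algorithms in \cite{ABCL,BMSW,DTT}.

The argument also recovers two other known results.
First, as in \cite{BBG,DTT}, the parameter may vary: let $\lambda_k\in[0,1]$
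satisfy $\sum_k\lambda_k(1-\lambda_k)=\infty$, and put
$S_k:=T_{\lambda_{k-1}}\cdots T_{\lambda_0}$. Then \eqref{e:descent} gives
$\sum_k\lambda_k(1-\lambda_k)\|S_k(w-Tw)\|^2\leq\|w\|^2$, so the nonincreasing
sequence $\|S_k(w-Tw)\|$ tends to $0$. All remaining steps hold with $S_k$ in
place of $T_\lambda^k$.

Second, the two lists of swaps do not use linearity. Replace $P_U$ in
\eqref{e:swap} by the resolvent $J$ of a maximally monotone operator.
The resulting map preserves $a+b$ and applies the nonexpansive operator
$\Id-2J$ to $b-a$. Since $(a,b)\mapsto(a+b,b-a)/\sqrt{2}$ is a linear isometry,
this map is nonexpansive on $X^2$. Up to the sign of one entry, $T$ appends a
zero entry to $\bz$, applies $n$ such maps to pairs of entries, and discards
one entry. Hence $T$ is nonexpansive for arbitrary maximally monotone
operators, as first shown in \cite{Ryu,MT}.

\end{document}
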